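# Learning Differential Networks with More Edges than Samples from Multi-Source Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact path algorithm for the lasso-penalized D-trace loss stops when the Hessian becomes singular on the active set. With sample covariances from $m$ and $m'$ observations, this limits the active set to $2mm'$ entries. Existing guarantees for unstructured networks, however, cover fewer than $\min(m,m')$ changed entries. We ask which number describes the capacity of the path. For Gaussian sources and a differential network with $s$ entries and bounded degree, we prove under the usual irrepresentability condition that the path passes through the true network once $mm'\gtrsim s\log d$ and $m,m'\gtrsim\log d$, if the changes have constant size. Both precision matrices may be dense. For groups of comparable size, the sample size falls from $s\log d$ or more to $\sqrt{s\log d}+\log d$, and we show that no method can do better. For multi-source non-paranormal data, a rank-based algorithm attains this order up to logarithmic factors, without irrepresentability, even if each source has only two observations.

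**Key words:** differential network, D-trace loss, Kendall's tau, minimax lower bound, solution path.

## 1. Introduction

A disease may rewire many gene interactions while affecting each gene only a few times. The number of changed interactions can then exceed the number of patients. In a Gaussian graphical model on $d$ variables, these changes are the $s$ nonzero entries of the difference of two precision matrices, called the differential network.

One family of methods estimates each model and subtracts. Its sample size can be independent of $s$, but each precision or covariance matrix must be sparse (Ravikumar et al., 2011; Wang, Sekhon and Qi, 2018).

A second family estimates the difference directly and allows dense individual networks. It includes the constrained estimator of Zhao, Cai and Li (2014) and the lasso-penalized D-trace estimator of Yuan et al. (2017). For changes of constant size, their support recovery theorems need at least of order $s^2\log d$ observations per group. The smallest sample size for which we know any guarantee without structure on the individual matrices is of order $s\log d$, as in the Frobenius bound of Cai and Zhang (2021).

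Nikahd and Motahari (in press) compute the exact D-trace solution path and extend the estimator to heterogeneous non-paranormal sources. Their algorithm terminates if the Hessian is singular on the active set. For sample covariances this Hessian has rank at most $2mm'$, whereas their theory covers at most about $\sqrt m$ entries. This suggests a question: *how many edges can the path collect while remaining correct?*

We show that, for bounded degree, the rank limit is attained up to one logarithm.

- **The path.** It recovers the network when $mm'\gtrsim s\log d$ and $m,m'\gtrsim\log d$ (Theorem 1).
- **Optimality.** For $m\asymp m'$, its entrywise error $\sqrt{\log d/m}+\sqrt{s\log d}/m$ is minimax optimal, including the logarithms (Theorem 2).
- **Heterogeneity.** The square-root dependence on $s$ persists under arbitrary source-specific monotone transformations (Theorem 3).

The closest result in spirit is that of Dasarathy et al. (2015), who recover a matrix $\Delta$ with well-spread support from a noiseless sketch $A\Delta B^\top$ with designed $A$ and $B$. In our problem the design consists of the data, the columns are correlated, and the same data generate the noise.

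Our proofs use the primal–dual witness method (Wainwright, 2009) and the idea of leaving out one variable (El Karoui et al., 2013). The main new step is Lemma 2, which uses a sign symmetry to show that the estimator does not align with the large singular directions of either sample.

Section 2 describes the setting and the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in Sections S1–S3.

### 1.1 Notations

For a matrix $A$, the norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise, and $\|A\|_F$ and $\|A\|_{\rm op}$ are the Frobenius and spectral norms. For a vector, $\|a\|$ is the Euclidean norm. We write $\langle A,B\rangle=\operatorname{tr}(AB^\top)$, and $\circ$ denotes the entrywise product. A $d^2\times d^2$ matrix acts on $d\times d$ matrices through vectorization. Throughout, $d\ge2$.

## 2. Material and methods

### 2.1 Problem setting

The first group consists of $N$ independent datasets of sizes $m_r\ge2$, with total size $m$. An observation in dataset $r$ is an $\mathcal N(0,\Sigma)$ vector whose coordinates have passed through unknown strictly increasing functions, which may depend on $r$. The second group is independent of the first and has parameters $N'$, $m'$ and $\Sigma'$. Both $\Sigma$ and $\Sigma'$ have unit diagonal.

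The sources are called *Gaussian* if the transformations are shifts. In that case the unit diagonal is not needed.

We take $\Delta^*=\Sigma'^{-1}-\Sigma^{-1}$, so that $\Sigma\Delta^*\Sigma'=\Sigma-\Sigma'$. Let $\mathcal A^*$ be its support, $s=|\mathcal A^*|\ge1$, and $\Delta_{\min}$ its smallest nonzero absolute entry. Put $\Gamma^*=(\Sigma\otimes\Sigma'+\Sigma'\otimes\Sigma)/2$. We use two conditions.

**(C1)** The eigenvalues of $\Sigma$ and $\Sigma'$ lie in $[1/\kappa,\kappa]$, and each row of $\Delta^*$ has at most $k$ nonzero entries.

**(C2)** For some $\alpha\in(0,1]$, we have $\max_{e\notin\mathcal A^*}\|\Gamma^*_{e,\mathcal A^*}(\Gamma^*_{\mathcal A^*,\mathcal A^*})^{-1}\|_1\le1-\alpha$. Each row of $(\Gamma^*_{\mathcal A^*,\mathcal A^*})^{-1}$ has $\ell_1$ norm at most $\kappa_\Gamma$.

Condition (C2) is the one used by Yuan et al. and by Nikahd and Motahari.

**Remark 1.** These conditions allow dense networks. Suppose that $\|\Sigma-I\|_{\rm op}$ and $\|\Sigma'-I\|_{\rm op}$ are at most $x=1/(10\sqrt k)$. By Cauchy–Schwarz, each row of $(\Gamma^*-I)_{:,\mathcal A^*}$ has $\ell_1$ norm at most $2\sqrt kx+kx^2=0.21$. Hence (C2) holds with $\alpha=1/2$ and $\kappa_\Gamma=2$.

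### 2.2 The solution path

Given covariance estimates $S$ and $S'$, let $\Gamma=(S\otimes S'+S'\otimes S)/2$. The estimator $\widehat\Delta(\lambda)$ minimizes

$$
L_D(\Delta;S,S')+\lambda\|\Delta\|_1,\qquad L_D(\Delta;S,S')=\tfrac12\langle\Delta,\Gamma\Delta\rangle-\langle\Delta,S-S'\rangle. \tag{2.1}
$$

The path algorithm follows $\widehat\Delta(\lambda)$ downward from $\lambda=\infty$. It stops when the active set $\mathcal A$ exceeds a bound $c$, or when $\Gamma_{\mathcal A,\mathcal A}$ is singular. For Gaussian sources, $S$ and $S'$ are the pooled within-source sample covariances, with divisors $m-N$ and $m'-N'$.

### 2.3 A rank-based algorithm

For general transformations we use iterative hard thresholding (Blumensath and Davies, 2009) on the same loss, with a relaxed sparsity constraint as in Jain, Tewari and Kar (2014). Let $n=\min(m,m')$ and

$$
\gamma=\frac1{2\kappa^2},\quad \zeta=\frac1{16\kappa^4},\quad K=k+\Big\lceil\frac{2k}{\zeta^2}\Big\rceil,\quad T=\Big\lceil\frac{2\log n}{\zeta}\Big\rceil,\quad n_0=\Big\lfloor\frac n{3T}\Big\rfloor .
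$$

**Algorithm 1** (threshold $\lambda$).

1. Split each dataset into disjoint pairs, and record the sign vector $\xi$ of the difference within each pair. Each group yields at least $n/3$ such vectors.
2. Form $T$ disjoint folds of $n_0$ vectors per group. On fold $r$, compute $S_r=\sin\big(\frac{\pi}{2n_0}\sum\xi\xi^\top\big)$ entrywise, and likewise $S_r'$.
3. Set $D_0=0$. For $r=1,\dots,T$, compute $Z_r=D_{r-1}-\gamma\nabla L_D(D_{r-1};S_r,S_r')$ and obtain $D_r$ as follows.
   - Delete the entries of magnitude at most $\lambda$.
   - Delete entry $(i,j)$ unless $j$ is among the $K$ largest positions of row $i$ and $i$ is among those of row $j$, in magnitude, with ties broken by index.
   - Clip the remaining entries to $[-\kappa-1,\kappa+1]$.
4. Return $D_T$.

## 3. Results

### 3.1 Capacity of the path

Define

$$
\varepsilon=\sqrt{\Big(\frac1m+\frac1{m'}+\frac{s}{mm'}\Big)\log d}.
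$$

**Theorem 1.** *Suppose the sources are Gaussian and (C1)–(C2) hold. For each $\eta>0$ there is a constant $C=C(k,\kappa,\alpha,\kappa_\Gamma,\eta)$ such that, if $C\varepsilon\le1$, the following holds with probability at least $1-d^{-\eta}$. The matrix $\Gamma_{\mathcal A^*,\mathcal A^*}$ is positive definite. Simultaneously for all $\lambda\ge C\varepsilon$, problem (2.1) has a unique minimizer, and*

$$
\operatorname{supp}\widehat\Delta(\lambda)\subseteq\mathcal A^*,\qquad \|\widehat\Delta(\lambda)-\Delta^*\|_\infty\le2\kappa_\Gamma\lambda .
$$

*In particular, the path algorithm with $c\ge s$ does not stop above $C\varepsilon$, and it returns the signed support of $\Delta^*$ whenever $C\varepsilon\le\lambda<\Delta_{\min}/(2\kappa_\Gamma)$.*

The proof is in Section S1.

**Remark 2.** An invertible $\Gamma_{\mathcal A^*,\mathcal A^*}$ requires $s\le2mm'$. The condition on $s$ is therefore tight up to a factor of order $\log d$, however unequal the groups are.

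Some degree restriction is necessary. If node $i$ has more than $m+m'$ neighbors, there is a nonzero $u$ supported on them with $Su=S'u=0$. Then $\Gamma$ annihilates $e_iu^\top+ue_i^\top$.

### 3.2 A lower bound for all methods

**Theorem 2.** *There are absolute constants $c_0,d_0>0$ with the following property. Let $d\ge d_0$, $4\le s\le d/2$, and*

$$
t=c_0\min\Big\{1,\ \sqrt{\frac{\log d}{m+m'}}+\frac{\sqrt{s\log d}}{m+m'}\Big\}.
$$

*Consider centered Gaussian data with correlation matrices within $1/10$ of $I$ in spectral norm, for which $\Delta^*$ has at most $s$ nonzero entries, $k=1$ and $\Delta_{\min}\ge t$. Every estimator fails to recover $\mathcal A^*$ with probability at least $1/2$ under some such model. Every estimator also has entrywise error at least $t/2$ with probability at least $1/2$ under some such model.*

The proof is in Section S2. By Remark 1, these models satisfy (C1)–(C2). For comparable groups, the optimal sample size for recovering changes of size at least $t$, with $t$ below a small constant, is therefore

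$$
m\asymp\frac{\log d}{t^2}+\frac{\sqrt{s\log d}}{t},
$$

and the path attains it.

### 3.3 Non-paranormal sources

Let $\ell=\log^2(dn)/n$ and $\bar\varepsilon=\sqrt\ell+\ell\sqrt s$.

**Theorem 3.** *Suppose (C1) holds. For each $\eta>0$ there is a constant $C=C(k,\kappa,\eta)$ such that, if $C\bar\varepsilon\le\lambda\le\Delta_{\min}/C$, then with probability at least $1-d^{-\eta}$ the output of Algorithm 1 has the signed support of $\Delta^*$ and satisfies $\|D_T-\Delta^*\|_\infty\le C\bar\varepsilon$.*

The proof is in Section S3. For changes of constant size, $n\gtrsim\sqrt s\log^2(dn)$ observations suffice, regardless of the number of sources.

## 4. Conclusion

The number of bounded-degree changes that the D-trace path can recover is governed by the product of the sample sizes. For comparable groups this is also the information-theoretic limit.

Two questions remain open. Theorem 1 concerns sample covariances, and we have not proved it for the projected Kendall matrices of Nikahd and Motahari; Theorem 3 treats their model with a different algorithm. For very unequal groups, Theorem 2 does not exclude a method that outperforms the path.

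# Supplementary Material

## S1 Proof of Theorem 1

For a fixed $D$ supported on $\mathcal A^*$, an entry of $(S-\Sigma)D(S'-\Sigma')$ is a sum of $s$ terms of size about $(mm')^{-1/2}$, which largely cancel. We must show that the cancellation persists when $D$ is computed from the data. Lemma 1 gives strong convexity on the support. Lemmas 2 and 3 show that the restricted solution behaves as though it were independent of each sample. We then verify the optimality conditions along the path.

**Conventions.** The pooled covariance has the law of an uncentered sample covariance of $m-N\ge m/2$ observations. Changing $\varepsilon$ by at most a factor of two, we may thus take $S=X^\top X/m$ and $S'=Y^\top Y/m'$, where $X$ and $Y$ have independent centered Gaussian rows.

Let $V$ be the set of nodes touched by $\mathcal A^*$, so $|V|\le s$. Put $L=\log d$, $\tau=1+s/m$ and $\tau'=1+s/m'$. Then

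$$
\tau'L/m\le\varepsilon^2,\qquad \tau L/m'\le\varepsilon^2 .
$$

Constants $C$ depend only on the parameters of the theorem, and $\varepsilon$ is assumed sufficiently small in terms of them. "With high probability" (whp) means with failure probability at most $d^{-\eta'}$, where $\eta'$ can be made arbitrarily large by adjusting the constants. Union bounds over $d^{O(1)}$ events are therefore allowed.

If $f$ is an $A$-Lipschitz function of $X$ in Frobenius norm, the Gaussian Poincaré and concentration inequalities (Boucheron, Lugosi and Massart, 2013) give

$$
\operatorname{Var}f\le\kappa A^2,\qquad \mathbb P(|f-\mathbb Ef|\ge x)\le2e^{-x^2/(2\kappa A^2)}. \tag{S1.1}
$$

A Lipschitz function on a subset extends to the whole space with the same constant.

For $H$ supported on $\mathcal A^*$, the degree bound and Cauchy–Schwarz give

$$
\begin{gathered}
\|H\|_{\rm op}\le k\|H\|_\infty,\qquad |a^\top Hb|\le\sqrt k\,\|a\|_\infty\|b_V\|\,\|H\|_F,\\
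\|MH\|_F\le\sqrt k\,\max_{l}\|Me_l\|\,\|H\|_F .
\end{gathered} \tag{S1.2}
$$

**Lemma 1.** *The following event $\mathcal G$ holds whp. The first sample satisfies*

$$
\|S-\Sigma\|_\infty\le C\sqrt{L/m},\quad \|S\|_\infty\le2\kappa,\quad \|X_{:,V}\|_{\rm op}\le C\sqrt{m\tau},\quad \|X\|_\infty\le C\sqrt{\log(md)},
$$

*and the second satisfies the analogous bounds. Moreover, with $\mu=1/(16\kappa^2)$,*

$$
\operatorname{tr}(H^\top SHS')\ge\mu\|H\|_F^2\quad\text{for all $H$ supported on }\mathcal A^*. \tag{S1.3}
$$

*Proof.* The first four bounds are standard Gaussian tail estimates (Vershynin, 2018). For (S1.3) we use a matrix Laplace transform argument. Related bounds appear in masked covariance estimation (Chen, Gittens and Tropp, 2012).

Fix $M\succeq0$, and let $P$ denote restriction to $\mathcal A^*$. For a row $x$ of $X$, the map $A_x:H\mapsto P(xx^\top HM)$ is positive semidefinite on $\mathbb R^{\mathcal A^*}$. The Gaussian fourth-moment formula gives

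$$
\mathbb E\|A_xH\|_F^2=\sum_{(a,b)\in\mathcal A^*}\mathbb E\big[x_a^2(x^\top HMe_b)^2\big]
\le3\kappa k\sum_{b\in V}\mathbb E(x^\top HMe_b)^2\le\varrho\,\mathbb E\langle H,A_xH\rangle,
$$

where $\varrho=3\kappa k\|M_{V,V}\|_{\rm op}$.

Suppose $\mathbb EA_x\succeq\nu I$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain $\mathbb Ee^{-A_x/\varrho}\preceq e^{-\nu/(2\varrho)}I$. For independent symmetric $s\times s$ matrices $B_t$, Ahlswede and Winter (2002) show that $\mathbb E\operatorname{tr}e^{\sum B_t}\le s\prod\|\mathbb Ee^{B_t}\|_{\rm op}$. Markov's inequality then yields

$$
\mathbb P\Big(\lambda_{\min}\Big(\frac1m\sum_tA_{x_t}\Big)\le\frac\nu4\Big)\le s\,e^{-m\nu/(4\varrho)}.
$$

Apply this first to $Y$ with $M=\Sigma$ and $\nu=\kappa^{-2}$. Transposing $H$ shows that $\operatorname{tr}(H^\top\Sigma HS')\ge\|H\|_F^2/(4\kappa^2)$ whp. Then condition on $Y$ and apply it to $X$ with $M=S'$ and $\varrho\le C\tau'$. Both exponents have magnitude at least $L/(C\varepsilon^2)$. ∎

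On $\mathcal G$ we also have, for every $l$,

$$
\|(S'e_l)_V\|\le\|Y_{:,V}\|_{\rm op}\|Ye_l\|/m'\le C\sqrt{\tau'}. \tag{S1.4}
$$

**The restricted solution.** Let $B=\kappa+8\kappa\kappa_\Gamma+1$. On $\mathcal G$, let $D=D(\lambda)$ minimize (2.1) over matrices supported on $\mathcal A^*$ with $\|D\|_\infty\le B$. By (S1.3) it is unique, hence symmetric, and $\|D\|_{\rm op}\le kB$. Off $\mathcal G$, set $D=0$. We keep $\lambda$ fixed until the last step.

Replace $X$ by $\tilde X$, keep $Y$, and suppose both datasets lie in $\mathcal G$. Put $H=\tilde D-D$ and $\tilde R=\tilde DS'-I$. Adding the two variational inequalities gives

$$
\mu\|H\|_F^2\le\operatorname{tr}(HSHS')\le\operatorname{tr}\big(H(S-\tilde S)\tilde R\big). \tag{S1.5}
$$

Interchanging the groups replaces $D$ by $-D$. The next two lemmas therefore also hold with the roles of $X$ and $Y$ exchanged.

**Lemma 2.** *If the vector $b$ is a function of $Y$, then $\|XDb\|\le C\sqrt m\,\|b_V\|$ whp.*

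*Proof.* The argument has three steps. Condition on a value of $Y$ whose section $\mathcal G_Y$ has high conditional probability. By Markov's inequality, $Y$ has this property whp.

For $b$ supported on $V$ with $\|b\|\le1$, define $q_b(X)=\|XDb\|/\sqrt m$. Let $b_l=(S'e_l)_V/(C\sqrt{\tau'})$, with the constant from (S1.4), and put

$$
Q(X)=1+\max_lq_{b_l}(X),\qquad \delta=\sqrt{\tau'/m}.
$$

*Step 1: a Lipschitz bound.* Let $X,\tilde X\in\mathcal G_Y$, $Z=X-\tilde X$, and $h^2=\operatorname{tr}(HSHS')$. Since $m(S-\tilde S)=X^\top Z+Z^\top\tilde X$, inequality (S1.5) gives

$$
mh^2\le\|Z\|_F\big(\|\tilde RHX^\top\|_F+\|\tilde X\tilde RH\|_F\big).
$$

We have $\|YHX^\top\|_F=\sqrt{mm'}\,h$ and $\|H\|_F\le Ch$. Hence

$$
\|\tilde RHX^\top\|_F\le\frac{\|\tilde DY^\top\|_{\rm op}\|YHX^\top\|_F}{m'}+\|XH\|_F\le C\sqrt{m\tau'}\,h .
$$

Every column of $\tilde X\tilde R$ has norm at most $C\sqrt{m\tau'}\,Q(\tilde X)$. By (S1.2), $\|\tilde X\tilde RH\|_F\le C\sqrt{m\tau'}\,Q(\tilde X)h$. Therefore

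$$
\|H\|_F\le C\delta\,Q(\tilde X)\|Z\|_F. \tag{S1.6}
$$

It follows that

$$
|q_b(X)-q_b(\tilde X)|\le\frac{\|Z\tilde Db\|+\|XH\|_F}{\sqrt m}\le C\delta\,Q(\tilde X)\|Z\|_F. \tag{S1.7}
$$

*Step 2: $Q$ is nearly constant.* By (S1.7), $\log Q$ is $C\delta$-Lipschitz on $\mathcal G_Y$. Extend it and apply (S1.1), using $\delta^2L\le\varepsilon^2$. We obtain a number $M=M(Y)\ge1/2$ such that

$$
\mathcal G'=\mathcal G_Y\cap\{M/2\le Q\le2M\}
$$

has high conditional probability, and in particular probability at least $1/2$.

*Step 3: sign symmetry bounds $M$.* The map $X\mapsto-X$ preserves $\mathcal G'$ and leaves $D$ unchanged. Thus $f_t(X)=x_t^\top Db$ is odd on $\mathcal G'$. By (S1.2) and (S1.6), on this set,

$$
|f_t(X)-f_t(\tilde X)|\le C\|Z\|_F+\sqrt k\|X\|_\infty\|H\|_F\le C(1+\beta M)\|Z\|_F,
$$

where $\beta=\delta\sqrt{\log(md)}$.

Extend $f_t$ to the whole space and take the odd part of the extension. The result agrees with $f_t$ on $\mathcal G'$, obeys the same Lipschitz bound, and has mean zero. The Poincaré inequality gives

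$$
\mathbb E\big[q_b^2\mathbf 1_{\mathcal G'}\big]=\frac1m\sum_t\mathbb E\big[f_t^2\mathbf 1_{\mathcal G'}\big]\le C(1+\beta M)^2 .
$$

Hence $q_b\le C(1+\beta M)$ on a subset of $\mathcal G'$ of probability at least $1/4$. By (S1.7), $q_b$ is $C\delta M$-Lipschitz on $\mathcal G'$. Since $\delta\sqrt L\le\beta$, concentration of its extension shows that

$$
q_b\le C(1+\beta M)\quad\text{whp}. \tag{S1.8}
$$

Applying this to all the $b_l$ gives $M/2\le C(1+\beta M)$.

Finally, $\beta$ is small. If $m\le d^4$, then $\beta^2\le5\varepsilon^2$. Otherwise $\tau'\le2\sqrt m$, so $\beta^2\le3\log m/\sqrt m$, and $m\ge L/\varepsilon^2$ is large. Thus $M\le C$, and (S1.8) proves the lemma. ∎

**Lemma 3.** *If the vector $b$ is a function of $Y$, then $\|(S-\Sigma)Db\|_\infty\le C\|b_V\|\sqrt{L/m}$ whp.*

*Proof.* Fix $i$. Let $g=Xe_i$ and $u=\Sigma e_i/\Sigma_{ii}$, so that $\|u\|\le C$. The matrix $X^0=X-gu^\top$ is independent of $g$. Take an independent copy $\tilde g$ and put $\tilde X=X^0+\tilde gu^\top$. Then $(X,\tilde X)$ is exchangeable, and $(X^0,\tilde D,Y)$ is independent of $g$. Write $a=(S-\Sigma)e_i$ and $\tilde a=(\tilde S-\Sigma)e_i$.

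First,

$$
a^\top\tilde Db=\frac1mg^\top X^0\tilde Db+(S_{ii}-\Sigma_{ii})\,u^\top\tilde Db .
$$

By Lemma 2, whp,

$$
\|X^0\tilde Db\|\le\|\tilde X\tilde Db\|+\|\tilde g\|\,|u^\top\tilde Db|\le C\sqrt m\,\|b_V\|.
$$

A conditional Gaussian tail bound therefore gives

$$
|a^\top\tilde Db|\le C\|b_V\|\sqrt{L/m}\quad\text{whp}. \tag{S1.9}
$$

By exchangeability, the same bound holds for $|\tilde a^\top Db|$. Together with (S1.2), these imply

$$
\max\{|a^\top Db|,|\tilde a^\top\tilde Db|\}\le C\|b_V\|\sqrt{L/m}\,(1+\|H\|_F). \tag{S1.10}
$$

It remains to prove $\|H\|_F\le1$. Direct expansion gives

$$
S-\tilde S=uz^\top+zu^\top,\qquad z=a-\tilde a-\tfrac12(S_{ii}-\tilde S_{ii})u,
$$

and $\|z\|_\infty\le C\sqrt{L/m}$. By (S1.5) and (S1.2),

$$
\|H\|_F\le C\|\tilde R^\top z\|_\infty+C\|z\|_\infty\|(\tilde R^\top u)_V\|.
$$

For the first term, $(\tilde R^\top z)_l=z^\top\tilde DS'e_l-z_l$. Apply (S1.9) and (S1.10) with $b=S'e_l$, and use (S1.4). This bounds the term by $C\varepsilon(1+\|H\|_F)$.

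For the second term, Lemma 2 with the groups interchanged gives $\|Y\tilde Du\|\le C\sqrt{m'}$. Hence

$$
\|(\tilde R^\top u)_V\|\le\|Y_{:,V}\|_{\rm op}\|Y\tilde Du\|/m'+\|u\|\le C\sqrt{\tau'},
$$

and the term is at most $C\varepsilon$.

We conclude that $\|H\|_F\le C\varepsilon(1+\|H\|_F)$, so $\|H\|_F\le1$. A union bound over $i$ finishes the proof. ∎

**Completion of the proof.** Write

$$
SDS'-\Sigma D\Sigma'=(S-\Sigma)DS'+\Sigma D(S'-\Sigma').
$$

Apply Lemma 3 to the first term with $b=S'e_j$. Apply its counterpart for the second group to the second term with $b=\Sigma e_i$. All entries are at most $C\varepsilon$ in magnitude whp. Therefore

$$
\nabla L_D(D)=\Gamma^*(D-\Delta^*)+W,\qquad \|W\|_\infty\le C_1\varepsilon. \tag{S1.11}
$$

This bound holds for all $\lambda$ at once. Indeed, $D(\lambda)=0$ for $\lambda\ge4\kappa$, and strong convexity gives

$$
\|D(\lambda)-D(\lambda')\|_1\le s|\lambda-\lambda'|/\mu .
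$$

Since $\|\Gamma-\Gamma^*\|_\infty\le C\varepsilon$, a union bound over a grid of mesh $1/s$ suffices.

Let $\lambda\ge2C_1\varepsilon/\alpha$, and suppose $\|D(\lambda)\|_\infty<B$. The box constraint is then inactive, so the gradient has magnitude at most $\lambda$ on $\mathcal A^*$. By (S1.11) and (C2),

$$
\|D-\Delta^*\|_\infty\le\kappa_\Gamma(\lambda+C_1\varepsilon)\le2\kappa_\Gamma\lambda,
$$

$$
\max_{e\notin\mathcal A^*}|\nabla L_D(D)_e|\le(1-\alpha)(\lambda+C_1\varepsilon)+C_1\varepsilon<\lambda .
$$

Since $\|\Delta^*\|_\infty\le\kappa$, the first bound gives $\|D\|_\infty\le B-1$ when $\lambda\le4\kappa$. The path is continuous and $D(4\kappa)=0$, so it never reaches the boundary of the box in this range of $\lambda$.

Thus $D(\lambda)$ satisfies the optimality conditions of the convex problem (2.1). All minimizers share the same gradient of the quadratic loss, so the strict inequality forces each of them to vanish off $\mathcal A^*$. Uniqueness follows from (S1.3). ∎

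## S2 Proof of Theorem 2

We hide one changed edge at an unknown location, and connect its endpoints weakly to the endpoints of all other changed edges. The divergence calculation is the classical one for detecting a dense signal; see Ingster, Tsybakov and Verzelen (2010).

We use Fano's inequality in the following form. If $\mathrm{KL}(P_j\|P_0)\le A$ for $j=1,\dots,J$, then any rule for identifying $j$ has average error at least $1-(A+\log2)/\log J$. Let $F=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

**Case 1: $s\ge m+m'$.** Here $t\le2c_0\sqrt{s\log d}/(m+m')$. Reserve $p=\lfloor s/2\rfloor-1\ge s/5$ pairs of variables $y_1,\dots,y_p\in\mathbb R^2$. The other variables are independent standard normals and contain $J\ge d/4$ disjoint candidate pairs.

Fix a small absolute constant $\theta$, and put $\rho=t/\theta$. Let $G_\pm=\omega(I\pm\theta F)$, where $\omega\in(0,1)$ solves

$$
\omega+(\rho/p)\,\omega^2(1+\theta^2)=1 .
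$$

For $j\le J$ and $a\in\{-1,1\}^p$, let $z$ be candidate pair $j$. Given the other variables, draw independently

$$
y_l\sim\mathcal N\big(a_l\sqrt{\rho/p}\;G_\pm z,\ G_\pm\big),
$$

with $+$ in the first group and $-$ in the second.

The choice of $\omega$ makes all variances one. Both covariance matrices are within $C(\theta+\sqrt\rho)$ of $I$ in spectral norm. Choosing $\theta$ and then $c_0$ small makes this at most $1/10$ and ensures $\omega\ge1/2$.

On the variables $(z,y)$, the precision matrix has quadratic form

$$
z^\top(I+\rho G_\pm)z-2\sqrt{\rho/p}\sum_la_l\,y_l^\top z+\sum_ly_l^\top G_\pm^{-1}y_l .
$$

The middle term is the same in both groups. So $\Delta^*$ equals $-2\rho\omega\theta F$ on pair $j$, equals $2\theta F/(\omega(1-\theta^2))$ on each $y_l$, and vanishes elsewhere. It has $2p+2\le s$ nonzero entries, $k=1$ and $\Delta_{\min}\ge t$.

Let $P_j$ be the law of all the data, averaged over uniform $a$. Let $P_0$ be the law with $a=0$. Condition on all variables other than the $y_l$. The $p$ blocks of data are then independent. After whitening, each has law $\frac12\mathcal N(v,I)+\frac12\mathcal N(-v,I)$ under $P_j$ and law $\mathcal N(0,I)$ under $P_0$, where

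$$
\|v\|^2=\frac\rho p\sum z^\top G_\pm z\le\frac{2\rho}p\sum\|z\|^2 .
$$

The sums run over all $m+m'$ observations.

The likelihood ratio of one block has second moment $\cosh\|v\|^2$. Its divergence is therefore at most $\log\cosh\|v\|^2\le\|v\|^4/2$. Summing over the blocks and taking expectations,

$$
\mathrm{KL}(P_j\|P_0)\le C\rho^2(m+m')^2/p\le Cc_0^2\log d .
$$

**Case 2: $s<m+m'$.** Here $t\le2c_0\sqrt{\log d/(m+m')}$. Give one of $\lfloor d/2\rfloor$ candidate pairs the covariance $I\pm tF$ in the two groups, and let all other variables be independent standard normals. Then $\Delta^*=2tF/(1-t^2)$ on that pair. The divergence from the standard normal model is at most $(m+m')t^2\le4c_0^2\log d$.

In both cases, Fano's inequality gives error at least $1/2$ when $c_0$ is small and $d$ is large. The correct support identifies $j$, and so does any estimate with entrywise error below $t/2$. ∎

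## S3 Proof of Theorem 3

We first prove a dimension-free bound for the rank-based matrices. We then control an oracle iteration that knows $\mathcal A^*$, and show that Algorithm 1 contracts toward it. Comparison with an oracle is a familiar device for hard thresholding; see Ndaoud (2020).

In this section, constants depend only on $k,\kappa,\eta$, and "whp" refers to failure probability $(dn)^{-\eta'}$. Since $\Delta_{\min}\le\kappa$, the hypothesis makes $\bar\varepsilon$ as small as we wish. In particular, $s\le n^2$.

**Lemma 4.** *Let $\bar\Sigma=\mathbb ES_r$. Then $\|\bar\Sigma-\Sigma\|_{\rm op}\le C/n_0$. For each fixed matrix $M$, whp,*

$$
|\langle M,S_r-\bar\Sigma\rangle|\le C\sqrt\ell\,\|M\|_F .
$$

*Proof.* The vectors $\xi$ are independent copies of the sign of an $\mathcal N(0,\Sigma)$ vector. Their second moment is $\Theta=(2/\pi)\arcsin\Sigma$, entrywise. We claim that, for $q\ge2$,

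$$
\|\langle M,\xi\xi^\top-\Theta\rangle\|_{L^q}\le Cq\|M\|_F. \tag{S3.1}
$$

We may assume that $M$ is symmetric with zero diagonal. Following Barber and Kolar (2018), write the Gaussian vector as $g_0+\kappa^{-1/2}g_1$, with independent $g_0\sim\mathcal N(0,\Sigma-I/\kappa)$ and $g_1\sim\mathcal N(0,I)$. Given $g_0$, the signs are independent. Their mean vector $\psi$ is an odd, coordinatewise Lipschitz function of $g_0$.

Gaussian concentration for each row of $M$, followed by Minkowski's inequality, shows that $\|M\psi\|$ has $L^q$ norm at most $C\sqrt q\|M\|_F$. Now expand

$$
\xi^\top M\xi=(\xi-\psi)^\top M(\xi-\psi)+2\psi^\top M(\xi-\psi)+\psi^\top M\psi .
$$

Each term, after centering, has $L^q$ norm at most $Cq\|M\|_F$. For the first two, use the Hanson–Wright and Hoeffding inequalities conditionally on $g_0$ (Vershynin, 2018). For the third, use the Gaussian inequality $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\|\nabla f\|_{L^q}$. This proves (S3.1).

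Let $h=\pi/(2n_0)$ and $A_t=h\sum_{j\ne t}\xi_j\xi_j^\top$. The entries of $\xi_t\xi_t^\top$ are $\pm1$, so, with all functions applied entrywise,

$$
S_r=\cos h\,\sin A_t+\sin h\,(\cos A_t)\circ\xi_t\xi_t^\top .
$$

The Doob martingale of $\langle M,S_r\rangle$ therefore has increments $\sin h\,\langle M_t,\xi_t\xi_t^\top-\Theta\rangle$, with $M_t$ predictable and $\|M_t\|_F\le\|M\|_F$. By (S3.1), these increments are conditionally subexponential with scale $C\|M\|_F/n_0$. Bernstein's inequality gives the deviation bound, because $\log(dn)/n_0\le C\ell\le1$.

For the bias, we have entrywise

$$
\bar\Sigma=\operatorname{Im}(\cos h+\mathrm i\Theta\sin h)^{n_0},\qquad \Sigma=\operatorname{Im}e^{\mathrm in_0h\Theta}.
$$

Only odd Hadamard powers of $\Theta$ occur. Each is a convex combination of positive Hadamard powers of $\Sigma$, and so has spectral norm at most $\kappa$ by Schur's inequality. Moreover,

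$$
\binom{n_0}j\cos^{n_0-j}h\,\sin^jh\le\frac{(n_0h)^j}{j!}.
$$

Summing the differences of the coefficients gives

$$
\|\bar\Sigma-\Sigma\|_{\rm op}\le\kappa\big(e^{\pi/2}-(\cos h+\sin h)^{n_0}\big)\le C/n_0 .\qquad∎
$$

Let $\bar\Gamma$ and $\Gamma_r$ be the Hessians built from $(\bar\Sigma,\bar\Sigma')$ and $(S_r,S_r')$. The spectrum of $\bar\Gamma$ lies in $[1/(2\kappa^2),2\kappa^2]$, so $\mathcal K=I-\gamma\bar\Gamma$ has norm at most $1-4\zeta$. Write

$$
\nabla L_D(D;S_r,S_r')=\bar\Gamma(D-\Delta^*)+W_r(D).
$$

**Step 1: noise in one fold.** Let $U$ be symmetric and independent of fold $r$. Lemma 4, applied to each row of $U$, gives whp

$$
\|US_r'e_j\|\le\|U\bar\Sigma'e_j\|+C\sqrt\ell\,\|U\|_F. \tag{S3.2}
$$

Use the decomposition

$$
S_rUS_r'-\bar\Sigma U\bar\Sigma'=(S_r-\bar\Sigma)US_r'+\bar\Sigma U(S_r'-\bar\Sigma'),
$$

and apply Lemma 4 again, conditionally on $S_r'$ for the first term. The $(i,j)$ entry has magnitude at most

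$$
C\sqrt\ell\,\big(\|U\bar\Sigma e_i\|+\|U\bar\Sigma'e_j\|\big)+C\ell\|U\|_F .
$$

Hence, if $\|U\|_{\rm op}\le C$ and $\|U\|_F\le C\sqrt s$, then whp

$$
\|(\Gamma_r-\bar\Gamma)U\|_\infty\le C\bar\varepsilon,\qquad \|P(\Gamma_r-\bar\Gamma)U\|_F\le C\bar\varepsilon\|U\|_F. \tag{S3.3}
$$

Next, let $D$ be symmetric, independent of the fold and supported on $\mathcal A^*$, with $\|D\|_\infty\le\kappa+1$. Let $H$ be a fixed symmetric matrix that is either supported on $\mathcal A^*$ or is a symmetrized matrix unit. Then whp

$$
|\langle H,W_r(D)\rangle|\le C\bar\varepsilon\|H\|_F. \tag{S3.4}
$$

To see this, split the inner product into three parts.

- The part $\langle HS_r'D,\,S_r-\bar\Sigma\rangle$ is bounded by Lemma 4, since (S1.2) and (S3.2) give $\|HS_r'D\|_F\le C(1+\sqrt{s\ell})\|H\|_F$.
- The other random terms are linear in $S_r-\bar\Sigma$ or $S_r'-\bar\Sigma'$, with coefficient matrices of Frobenius norm at most $C\|H\|_F$.
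- The bias $\bar\Gamma\Delta^*-\bar\Sigma+\bar\Sigma'$ has spectral norm at most $C/n_0$. It contributes at most $C\|H\|_1/n_0\le C\ell\sqrt s\,\|H\|_F$.

**Step 2: the oracle iteration.** Set $O_0=\Delta^*$ and

$$
Z_r^o=O_{r-1}-\gamma\nabla L_D(O_{r-1};S_r,S_r'),\qquad O_r=PZ_r^o .
$$

Then

$$
Z_r^o-\Delta^*=-\gamma\sum_{j\le r}(\mathcal KP)^{r-j}W_j(O_{j-1}).
$$

For each symmetrized matrix unit $E$, apply (S3.4) with $H=(P\mathcal K)^{r-j}E$. This matrix has Frobenius norm at most $(1-4\zeta)^{r-j}$. Summing the geometric series and using induction on $r$, we obtain whp

$$
\|Z_r^o-\Delta^*\|_\infty\le C\bar\varepsilon\le1\qquad(r\le T). \tag{S3.5}
$$

**Step 3: contraction.** Let $U_r=D_r-O_r$, so $\|U_0\|_F\le\kappa\sqrt s$. Degree truncation and clipping ensure $\|U_r\|_{\rm op}\le C$. Suppose inductively that $\|U_{r-1}\|_F\le\kappa\sqrt s$, and put

$$
F_r=\mathcal KU_{r-1}-\gamma P(\Gamma_r-\bar\Gamma)U_{r-1}.
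$$

By (S3.3), $\|F_r\|_F\le(1-3\zeta)\|U_{r-1}\|_F$. By (S3.3), (S3.5) and the hypothesis on $\lambda$:

- on $\mathcal A^*$, we have $Z_r=O_r+F_r$ and $|O_r|\ge\lambda/\zeta$ entrywise;
- off $\mathcal A^*$, we have $|Z_r-F_r|\le\zeta\lambda$ entrywise.

Let $\bar Z$ be $Z_r$ after thresholding. A surviving entry off $\mathcal A^*$ has $|F_r|\ge(1-\zeta)|Z_r|$. A deleted entry on $\mathcal A^*$ has $|F_r|\ge(1-\zeta)|O_r|$. Thus

$$
\|\bar Z-O_r\|_F\le\|F_r\|_F/(1-\zeta).
$$

Consider degree truncation. Deleting entries off $\mathcal A^*$ only reduces the error. If an entry of $\bar Z$ on $\mathcal A^*$ is not among the $K$ largest in its row, that row contains at least $K-k$ entries off $\mathcal A^*$ that are at least as large. The deleted entries on $\mathcal A^*$ therefore have total squared magnitude at most

$$
\frac{2k}{K-k}\|\bar Z-P\bar Z\|_F^2\le\zeta^2\|\bar Z-O_r\|_F^2 .
$$

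Clipping cannot increase the distance to $O_r$. Altogether,

$$
\|U_r\|_F\le\frac{(1+\zeta)(1-3\zeta)}{1-\zeta}\|U_{r-1}\|_F\le(1-\zeta)\|U_{r-1}\|_F .
$$

After $T$ rounds, $\|U_T\|_F\le\kappa\sqrt s/n^2\le\kappa\bar\varepsilon<\lambda$. Every nonzero entry of $D_T$ has magnitude above $\lambda$, so $D_T$ vanishes off $\mathcal A^*$. Finally, (S3.5) gives $\|D_T-\Delta^*\|_\infty\le C\bar\varepsilon<\Delta_{\min}$, which determines the signs on $\mathcal A^*$. ∎

## References

Ahlswede, R. and A. Winter (2002). Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory 48*, 569–579.

Barber, R. F. and M. Kolar (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics 46*, 3422–3450.

Blumensath, T. and M. E. Davies (2009). Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis 27*, 265–274.

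Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T. and L. Zhang (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Annals of Statistics 49*, 1537–1568.

Chen, R. Y., A. Gittens, and J. A. Tropp (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference 1*, 2–20.

Dasarathy, G., P. Shah, B. N. Bhaskar, and R. D. Nowak (2015). Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Transactions on Information Theory 61*, 1373–1388.

El Karoui, N., D. Bean, P. J. Bickel, C. Lim, and B. Yu (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences 110*, 14557–14562.

Ingster, Y. I., A. B. Tsybakov, and N. Verzelen (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics 4*, 1476–1526.

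Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems 27*.

Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.

Nikahd, M. and S. A. Motahari (in press). Efficient learning of sparse differential networks in multi-source non-paranormal models. *Statistica Sinica*, doi:10.5705/ss.202025.0275. Earlier version: arXiv:2410.02496.

Ravikumar, P., M. J. Wainwright, G. Raskutti, and B. Yu (2011). High-dimensional covariance estimation by minimizing ℓ1-penalized log-determinant divergence. *Electronic Journal of Statistics 5*, 935–980.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using ℓ1-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory 55*, 2183–2202.

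Wang, B., A. Sekhon, and Y. Qi (2018). Fast and scalable learning of sparse changes in high-dimensional Gaussian graphical model structure. *AISTATS*; arXiv:1710.11223.

Yuan, H., R. Xi, C. Chen, and M. Deng (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika 104*, 755–770.

Zhao, S. D., T. T. Cai, and H. Li (2014). Direct estimation of differential networks. *Biometrika 101*, 253–268.
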